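\documentclass[12pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{mathtools,amssymb}
\usepackage[margin=0.9in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Ob}{\mathcal O}
\newcommand{\Slog}{\Sigma_{\log}}

\title[Sharp weak observability for abstract wave equations]
{Sharp Weak Observability from Resolvent Estimates for Abstract Wave Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the wave equation associated with a positive operator $A_0$ with compact resolvent. We assume a resolvent inequality in which a non-increasing rate $\varepsilon_0$ weighs the equation and a non-increasing rate $\Psi_0$ weighs the observation. Charaf and Triki deduced weak observability from this inequality, in a time of order $1/\min(\varepsilon_0,\Psi_0)$. We prove that, for every $\kappa>1$, a state of large mean frequency $\lambda$ is observable in any time $T\geq\kappa\pi\sqrt{2/\varepsilon_0(\kappa\lambda)}$, with a constant of order $T\Psi_0(\kappa\lambda)$. When an explicit logarithmic integral converges, we also obtain an observability inequality with a non-increasing time weight, in which neither the weight nor the norm depends on the state. Admissibility is not assumed. Up to the factor $\kappa$, the time, the constant, the norm and the logarithmic condition are all optimal in the class of systems with given rates. As an application, waves in a rectangle are weakly observable from any nonempty open part of the boundary in a time proportional to their frequency.
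\end{abstract}

\maketitle

\section{Introduction}

Throughout, $H$ and $Y$ are complex Hilbert spaces, and $A_0$ is an unbounded, self-adjoint, strictly positive operator on $H$ whose resolvent is compact. We write $S=A_0^{1/2}$ and, for $s\ge0$, $H_s=D(S^s)$ with the norm $\|S^su\|$. The eigenvalues of $S$ are $0<\lambda_1\le\lambda_2\le\cdots$, and $(\phi_k)$ is an orthonormal basis of eigenvectors. Given $C_0\in\mathcal L(H_2,Y)$, we consider
\begin{equation}\label{wave}
\ddot u(t)+A_0u(t)=0,\qquad y(t)=C_0u(t),\qquad (u(0),\dot u(0))=z .
\end{equation}
On the energy space $X=H_1\times H$ this system takes the form
\begin{equation}\label{first}
(u(t),\dot u(t))=e^{itA}z,\quad y(t)=Ce^{itA}z,\qquad
A=-i\begin{pmatrix}0&I\\-A_0&0\end{pmatrix},\quad C=\begin{pmatrix}C_0&0\end{pmatrix}.
\end{equation}
The operator $A$ is self-adjoint on $D(A)=H_2\times H_1$, and its eigenvalues are the numbers $\pm\lambda_k$. We work with $z\in D(A)$, so no admissibility assumption on $C$ is needed. For $T,\Lambda>0$ and a bounded function $F\ge0$, set
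\[
\Ob_T(z)=\int_0^T\|Ce^{itA}z\|^2dt,\qquad
P_\Lambda=\mathbf 1_{[-\Lambda,\Lambda]}(A),\qquad
\|z\|_F^2=\langle F(A)z,z\rangle .
\]
The frequency of $z\neq0$ is $\lambda_{|A|}(z)=\langle|A|z,z\rangle/\|z\|^2$. By Markov's inequality,
\begin{equation}\label{markov}
\|P_\Lambda z\|^2\ge\big(1-\lambda_{|A|}(z)/\Lambda\big)\|z\|^2 .
\end{equation}
As in \cite{CT}, $\Sigma_d$ and $\Sigma_i$ consist of the positive, even, continuous functions on $\R$ that are respectively non-increasing and non-decreasing on $\R_+$.

\begin{definition}[\cite{CT}]\label{def:weak}
System \eqref{first} is weakly observable if, for some $\mathtt T\in\Sigma_i$ and $\Psi\in\Sigma_d$, every $z\in D(A)\setminus\{0\}$ satisfies $\Psi(\lambda)\|z\|^2\le\Ob_{\mathtt T(\lambda)}(z)$ with $\lambda=\lambda_{|A|}(z)$.
\end{definition}

Our hypothesis is that, for some $\varepsilon_0,\Psi_0\in\Sigma_d$,
\begin{equation}\label{R}
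\omega^2\|u\|^2+\|Su\|^2\le
\frac{\|C_0u\|^2}{\Psi_0(\omega)}+\frac{\|(A_0-\omega^2)u\|^2}{\varepsilon_0(\omega)},
\qquad\forall\omega\in\R,\ \forall u\in H_2 .
\end{equation}
The \emph{strong form} of \eqref{R} is the same inequality with the sum on the right replaced by the maximum of the two terms.

Building on the work of Ammari and Triki \cite{AT}, Charaf and Triki \cite[Theorem 3.2 and Corollary 3.1]{CT} proved that the strong form of \eqref{R} implies weak observability when $C$ is admissible. With $\delta_0=\min(\varepsilon_0,\Psi_0)$, their proof gives, for large $\lambda$ and some constant $K$,
\begin{equation}\label{CTrates}
\mathtt T(\lambda)\asymp1/\delta_0(K\lambda),\qquad\Psi(\lambda)\asymp\delta_0(K\lambda).
\end{equation}

\begin{remark}\label{rem:qual}
The rates are the essential part of such a result. Indeed, \eqref{R} and weak observability each imply that $\ker C_0$ contains no eigenvector of $A_0$. Conversely, this property implies \eqref{R} for some rates. To see this, let $\delta(R)$ be the infimum of $\|C_0u\|^2+\|(A_0-\omega^2)u\|^2$ over $|\omega|\le R$ and $\omega^2\|u\|^2+\|Su\|^2=1$. If $\delta(R)=0$, a minimizing sequence has a subsequence converging in $H$, hence in $H_2$, to an eigenvector in $\ker C_0$. So $\delta$ is positive and non-increasing, and it has a minorant in $\Sigma_d$.
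\end{remark}

The passage from resolvent estimates to observability by a time cut-off and the Fourier transform is due to Burq and Zworski \cite{BZ}. Miller \cite{M1} showed that, for admissible $C$, the test $\|z\|^2\le M\|(A-\omega)z\|^2+m\|Cz\|^2$ with constant $M,m$ gives exact observability in any time $T>\pi\sqrt M$. Second order equations, variable coefficients and spectrally filtered data are treated in \cite{RTTT,Er,M2}. In particular, the square root law and the constant $\pi$ below originate in Miller's work. Burq, Dehman and Le Rousseau \cite{BDL} showed that estimates for dyadically localized waves extend to all waves when the time is fixed and the loss is polynomial. Observation times that depend on the frequency appear in the work of Phung \cite{Ph}. For the links with the decay of damped systems, see \cite{AL,CPSST,AT2}.

Our aim is to find the best conclusions that follow from \eqref{R} for arbitrary rates. They are expressed through the following objects.

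\begin{definition}
The critical time is
\[
\tau(\lambda)=\pi\sqrt{2/\varepsilon_0(\lambda)} .
\]
A weight is a non-increasing integrable function $w:[0,\infty)\to[0,\infty)$. For a weight $w$ and $\kappa>0$, we put
\begin{equation}\label{Fk}
W(t)=\int_t^\infty w(s)\,ds,\qquad
F_\kappa(\lambda)=\Psi_0(\kappa\lambda)\,W\big(\kappa\tau(\kappa\lambda)\big).
\end{equation}
Finally, $\Slog$ is the set of $g\in\Sigma_d$ such that $\int_1^\infty\lambda^{-2}\log g(\lambda)\,d\lambda>-\infty$.
\end{definition}

The class $\Slog$ contains the positive constants, $(1+|\lambda|)^{-1}$ and $(1+\lambda^2)^{-1}$. It is stable under products, positive powers and dilations. We prove three things.

First, for every $\kappa>1$ and large $\lambda$, the rates \eqref{CTrates} can be replaced by any time $T\ge\kappa\tau(\kappa\lambda)$ and the constant $cT\Psi_0(\kappa\lambda)$. The time no longer involves $\Psi_0$, and the state is not assumed to be spectrally localized. If $\varepsilon_0\asymp\lambda^{-2p}$ and $\Psi_0\asymp\lambda^{-2q}$, the time drops from $\lambda^{2\max(p,q)}$ to $\lambda^p$.

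Second, the time in Definition \ref{def:weak} depends on the unknown state, and this dependence can be removed. If $F_\kappa\in\Slog$ for some $\kappa>1$, then
\begin{equation}\label{linear}
c\,\|z\|_{F_\kappa}^2\le\int_0^\infty w(t)\|Ce^{itA}z\|^2dt,\qquad\forall z\in D(A).
\end{equation}
Here $\tau$ may be unbounded and the loss need not be polynomial.

Third, given any rates, any weight and any $\kappa<1$, we construct a system for which the first statement fails, and for which no inequality of type \eqref{linear} holds unless $F_\kappa\in\Slog$. To our knowledge this logarithmic threshold is new. Optimality refers to the class of all systems with the given rates, and a particular system may behave better. We do not treat the endpoint $\kappa=1$.

Section \ref{sec:low} states an estimate for the low frequencies of an arbitrary state, which is proved in the Appendix. Section \ref{sec:main} contains the main theorem, its optimality, and a criterion for observability in a fixed time. Section \ref{sec:rect} deals with the rectangle. The letters $K$ and $c$ denote positive constants that may change from line to line. They may depend on the system and on fixed data such as $\kappa,g,w$, but never on the state, the time or the frequency.

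\section{Observability of the low frequencies for the system \eqref{first}}\label{sec:low}

We localize in frequency by operations that use the output over a short time only.

\begin{definition}
Let $h>0$. An $h$-filter is a function $G(\mu)=\int e^{is\mu}d\nu(s)$, where $\nu$ is a finite complex measure on $[0,h]$.
\end{definition}

The product of an $h$-filter and an $h'$-filter is an $(h+h')$-filter.

\begin{lemma}\label{lem:filter}
If finitely many $h$-filters $G_j$ satisfy $\sum_j|G_j|^2\le\gamma$ on $\R$, then
\[
\sum_j\Ob_T(G_j(A)z)\le\gamma\,\Ob_{T+h}(z),\qquad\forall T>0,\ \forall z\in D(A).
\]
\end{lemma}

The next result says that the frequencies below $\Lambda$ are observed just after the critical time. The higher frequencies contribute an error whose decay can be prescribed freely in $\Slog$.

\begin{theorem}\label{thm:low}
Assume \eqref{R}, and let $\kappa>1$ and $g\in\Slog$. There exist $K,\Lambda_0>0$ such that
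\begin{equation}\label{low}
\|P_\Lambda z\|^2\le\frac{K}{T\,\Psi_0(\kappa\Lambda)}\,\Ob_T(z)+\|(I-P_\Lambda)z\|_g^2
\end{equation}
for all $\Lambda\ge\Lambda_0$, $T\ge\kappa\tau(\kappa\Lambda)$ and $z\in D(A)$.
\end{theorem}

Both statements are proved in the Appendix.

\section{Sharp weak observability for second order systems}\label{sec:main}

We can now prove our main result.

\begin{theorem}\label{thm:main}
Assume \eqref{R}, and let $\kappa>1$.

$(i)$ There exist $c,\Lambda_0>0$ such that
\begin{equation}\label{finite}
c\,T\,\Psi_0(\kappa\lambda)\,\|z\|^2\le\int_0^T\|C_0u(t)\|^2dt
\end{equation}
whenever $z\in D(A)\setminus\{0\}$, $\lambda\ge\max(\Lambda_0,\lambda_{|A|}(z))$ and $T\ge\kappa\tau(\kappa\lambda)$. In particular, system \eqref{first} is weakly observable.

$(ii)$ If $w$ is a weight such that $F_\kappa\in\Slog$, then \eqref{linear} holds for some $c>0$.
\end{theorem}

\begin{proof}
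Put $\theta=\sqrt\kappa$. In both parts we use Theorem \ref{thm:low} with $\theta$ in place of $\kappa$.

$(i)$ Take $\Lambda=\theta\lambda$ and the constant function $g=\frac12(1-1/\theta)$. By \eqref{markov}, the left side of \eqref{low} is at least $2g\|z\|^2$. The last term is at most $g\|z\|^2$, and \eqref{finite} follows. Definition \ref{def:weak} is then satisfied with $\mathtt T(\lambda)=\kappa\tau(\kappa\bar\lambda)$ and $\Psi(\lambda)=c\tau(0)\Psi_0(\kappa\bar\lambda)$, where $\bar\lambda=\max(\Lambda_0,|\lambda|)$.

$(ii)$ Write $F=F_\kappa$, and take $g(\mu)=F(\mu)/(1+\mu^2)$. We may enlarge the threshold $\Lambda_0$ of Theorem \ref{thm:low} without changing $K$. Set $\Lambda_j=\theta^j\Lambda_0$ and
\[
E(s)=(e^{is}-1)\int_0^1e^{its}dt,\qquad E_0=1,\qquad E_j(\mu)=E(\mu/\Lambda_j)\quad(j\ge1).
\]
All the $E_j$ are $h$-filters with $h=2/\Lambda_0$. We have $|E(s)|\le\min(|s|,4/|s|)$, and $E(s)\ne0$ for $0<|s|\le1$. Hence there are $\gamma_0,\gamma_1>0$, depending only on $\theta$, such that
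\[
\sum_{j\ge0}|E_j|^2\le\gamma_1\ \text{ on }\R,\qquad
|E_j(\mu)|^2\ge\gamma_0\ \text{ for }\Lambda_{j-1}\le|\mu|\le\Lambda_j,\ j\ge1 .
\]
Fix $\Lambda_0$ so large that
\begin{equation}\label{L0}
h\le(\kappa-\theta)\tau(0),\qquad\gamma_1F(0)\Lambda_0^{-2}\le\gamma_0/2 .
\end{equation}
Define
\[
T_j=\kappa\tau(\theta\Lambda_j),\qquad
d_j=\|P_{\Lambda_j}E_j(A)z\|^2-\|(I-P_{\Lambda_0})E_j(A)z\|_g^2 .
\]
For $T\ge T_j$ we may apply \eqref{low} to $E_j(A)z$ at frequency $\Lambda_j$ and time $T/\theta$. This gives $T\Psi_0(\theta\Lambda_j)d_j\le K\Ob_{T/\theta}(E_j(A)z)$. Whatever the sign of $d_j$, it follows that
\[
(T-T_j)_+\Psi_0(\theta\Lambda_j)\,d_j\le K\,\Ob_{T/\theta}(E_j(A)z),\qquad\forall T>0 .
\]
If $T\le\kappa\tau(0)$, the left side vanishes for all $j$. Otherwise $T/\theta+h\le T$ by \eqref{L0}. Lemma \ref{lem:filter} therefore yields, for all $J$ and all $T>0$,
\[
\sum_{j=0}^J(T-T_j)_+\Psi_0(\theta\Lambda_j)\,d_j\le K\gamma_1\Ob_T(z).
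\]
Let $m$ be the positive measure on $(0,\infty)$ with $m((t,\infty))=w(t)$ for almost every $t$. Integrate the last inequality with respect to $dm(T)$. By Fubini's theorem $\int(T-T_j)_+dm(T)=W(T_j)$, and by definition $\Psi_0(\theta\Lambda_j)W(T_j)=F(\Lambda_j/\theta)$. Thus
\begin{equation}\label{summed}
\sum_{j=0}^JF(\Lambda_j/\theta)\,d_j\le K\gamma_1\int_0^\infty w(t)\|Ce^{itA}z\|^2dt .
\end{equation}
Let $J\to\infty$. Since $F$ is non-increasing, the first terms of the $d_j$ contribute at least
\[
F(\Lambda_0/\theta)\|P_{\Lambda_0}z\|^2+\gamma_0\|(I-P_{\Lambda_0})z\|_F^2 .
\]
The second terms subtract at most $\gamma_1F(0)\Lambda_0^{-2}\|(I-P_{\Lambda_0})z\|_F^2$. By \eqref{L0}, the left side of \eqref{summed} has a limit which is at least $c\|z\|_F^2$.
\end{proof}

We next show that nothing can be gained beyond $\kappa=1$, even under the strong form of \eqref{R} and with $C$ bounded on $X$.

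\begin{theorem}\label{thm:sharp}
Let $\varepsilon_0,\Psi_0\in\Sigma_d$, let $w$ be a weight, and let $0<\kappa<1$. There is a system \eqref{wave}, with $C_0\in\mathcal L(H_1,Y)$, which satisfies the strong form of \eqref{R} and has the following properties.

$(i)$ For every large $\lambda$ there is a unit vector $z=P_\lambda z$ such that
\begin{equation}\label{hidden}
\|Ce^{itA}z\|^2\le
\begin{cases}
K\Psi_0(\kappa\lambda)&\text{for all }t\ge0,\\
Ke^{-c\lambda}\Psi_0(\kappa\lambda)&\text{for }0\le t\le\kappa\tau(\kappa\lambda).
\end{cases}
\end{equation}

$(ii)$ Suppose that some $F\in\Sigma_d$ satisfies
\begin{equation}\label{anyF}
\|z\|_F^2\le\int_0^\infty w(t)\|Ce^{itA}z\|^2dt,\qquad\forall z\in D(A).
\end{equation}
Then $F_\kappa\in\Slog$ and $F\le KF_\kappa$.
\end{theorem}

\begin{proof}
The system consists of waves travelling on long circles, each observed on a short arc, and of one further mode. The circles are also weakly coupled to the sensor of that mode, so that they can imitate its output.

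\smallskip\noindent\emph{Step 1: construction.}
Let $\beta=\sqrt\kappa$, and fix $\eta>0$ with $\beta(1+\eta)^8\le1$ and $1-3\eta\ge\beta$. Put $\Lambda_j=(1+\eta)^j$. For $j\ge j_0$, where $j_0$ will be large, set
\[
\tau_j=\tau(\Lambda_{j-1}),\quad\Psi_j=\Psi_0(\Lambda_{j-1}),\quad
L_j=\beta\tau_j,\quad n_j=\Big\lfloor\frac{\beta\tau(0)\eta\Lambda_j}{6\pi}\Big\rfloor .
\]
Let $J_j$ be the middle third of $[\Lambda_j,\Lambda_{j+1}]$. By dominated convergence there is an integer $N_j\ge1$ with
\begin{equation}\label{Nj}
\int_0^\infty w(t)\min\big(4,t^2|J_j|^2N_j^{-2}\big)dt\le e^{-\Lambda_j}.
\end{equation}
Let $\xi_{j,0}<\dots<\xi_{j,N_j}$ divide $J_j$ into $N_j$ equal intervals.

Let $\mathbb T=\R/\mathbb Z$ and $O=(\eta,2\eta)\subset\mathbb T$. Denote by $V_j\subset L^2(\mathbb T)^{N_j+1}$ the space of families $v^j=(v^j_k)_{0\le k\le N_j}$ of trigonometric polynomials of degree at most $n_j$. On $H=\mathbb C\oplus\bigoplus_{j\ge j_0}V_j$, whose elements we write as $v=(v_0,v')$, define
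\[
(Sv)_0=v_0,\qquad(Sv)^j_k=\big(\xi_{j,k}-iL_j^{-1}\partial_x\big)v^j_k,\qquad A_0=S^2 .
\]
Since $2\pi n_j/L_j\le\eta\Lambda_j/3$, the spectrum of $S$ on $V_j$ lies in $[\Lambda_j,\Lambda_{j+1}]$. So $A_0$ is strictly positive with compact resolvent, and
\[
(e^{itS}v)^j_k(x)=e^{it\xi_{j,k}}\,v^j_k(x+t/L_j).
\]
Let $Y=\mathbb C\oplus Y'$ with $Y'=\bigoplus_jL^2(O)^{N_j+1}$. Define $Bv=(v_0+\ell(v'),B'v')$ by
\[
\ell(v')=\sum_{j\ge j_0}\frac1{\Lambda_j\sqrt{N_j}}\sum_{k=1}^{N_j}\int_{\mathbb T}v^j_k,\qquad
B'v'=\big(\Psi_j^{1/2}v^j|_O\big)_{j\ge j_0}.
\]
The components $k=0$ do not enter $\ell$. For $j_0$ large, $\|\ell\|^2\le\sum_{j\ge j_0}\Lambda_j^{-2}\le1$, and $B\in\mathcal L(H,Y)$. The operator $C_0$ will be a multiple of $BS$.

\smallskip\noindent\emph{Step 2: the resolvent inequality.}
We first note that
\begin{equation}\label{wirt}
\|q\|^2_{L^2(\mathbb T)}\le\pi^{-2}\|q'-i\sigma q\|^2_{L^2(\mathbb T)}+K\|q\|^2_{L^2(O)},
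\qquad\forall q\in H^1(\mathbb T),\ \forall\sigma\in\R .
\end{equation}
Indeed, let $\rho:\mathbb T\to[0,1]$ be smooth, equal to $1$ outside $O$ and to $0$ on an arc of length $\eta/2$. Wirtinger's inequality for $e^{-i\sigma x}\rho q$ on the complementary interval gives
\[
\|q\|\le\|\rho q\|+\|q\|_{L^2(O)}\le\pi^{-1}(1-\eta/2)\|q'-i\sigma q\|+K\|q\|_{L^2(O)} .
\]
Squaring and using Young's inequality yields \eqref{wirt}.

By evenness we may take $\omega\ge0$. Write $\mathcal E(u)=\omega^2\|u\|^2+\|Su\|^2$ and $v=Su$. If all frequencies of $u$ are at distance at least $r$ from $\omega$, then
\begin{equation}\label{far}
\mathcal E(u)\le\|(S+\omega)u\|^2\le r^{-2}\|(A_0-\omega^2)u\|^2 .
\end{equation}
Put $d=(\varepsilon_0(0)/\beta)^{1/2}$ and require $\eta\Lambda_{j_0-1}\ge d$. We claim that
\begin{equation}\label{block}
\mathcal E(u)\le\frac\beta{\varepsilon_0(\omega)}\|(A_0-\omega^2)u\|^2+\frac K{\Psi_0(\omega)}\|B'v\|^2,
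\qquad\forall u\in V_j .
\end{equation}
For $\omega\notin[\Lambda_{j-1},\Lambda_{j+2}]$ this follows from \eqref{far} with $r=d$. For $\omega$ in that interval, every frequency $s$ of $V_j$ satisfies $(1+\eta)^{-2}\le\omega/s\le(1+\eta)^2$. Hence
\[
\mathcal E(u)\le2(1+\eta)^4\|v\|^2,\qquad
\|(S-\omega)v\|^2\le\tfrac14(1+\eta)^4\|(A_0-\omega^2)u\|^2 .
\]
In this case we also have $(L_j/\pi)^2\le2\beta^2/\varepsilon_0(\omega)$ and $\Psi_0(\omega)\le\Psi_j$. Applying \eqref{wirt} to each component gives
\[
\|v\|^2\le\frac{2\beta^2}{\varepsilon_0(\omega)}\|(S-\omega)v\|^2+\frac K{\Psi_0(\omega)}\|B'v\|^2 .
\]
As $\beta^2(1+\eta)^8\le\beta$, the claim follows.

Now let $u\in H_2$. If $\omega\ge1+d$, we sum \eqref{block} over $j$ and use \eqref{far} for the component in $\mathbb C$. We obtain
\begin{equation}\label{convex}
\mathcal E(u)\le\frac\beta{\varepsilon_0(\omega)}\|(A_0-\omega^2)u\|^2+\frac{K_1}{\Psi_0(\omega)}\|BSu\|^2 .
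\end{equation}
If $\omega\le1+d$, we use $|v_0|^2\le2\|Bv\|^2+2\|v'\|^2$ and $\|v'\|^2\le\mathcal E(u')$. Together with \eqref{far} for $u'$, this gives
\[
\mathcal E(u)\le K_d\|Bv\|^2+K_d(\Lambda_{j_0}-1-d)^{-2}\|(A_0-\omega^2)u\|^2,
\]
where $K_d$ depends only on $d$. So \eqref{convex} holds for all $\omega$ once $j_0$ and $K_1$ are large. Set $C_0=(K_1/(1-\beta))^{1/2}BS$. The right side of \eqref{convex} is then a convex combination of the two terms in \eqref{R}, which proves the strong form.

\smallskip\noindent\emph{Step 3: proof of $(i)$.}
For $v\in H_1$, the state $z=(S^{-1}v,iv)$ has $\|z\|^2=2\|v\|^2$, and its output is a fixed multiple of $Be^{itS}v$. Let $q_j$ be the polynomial $\cos^{2n_j}(\pi x)$ normalized in $L^2(\mathbb T)$. We have $\int_{\mathbb T}\cos^{2n}(\pi x)dx=4^{-n}\binom{2n}n\ge(2n+1)^{-1}$. Therefore
\begin{equation}\label{mean}
\int_{\mathbb T}q_j\ge\frac1{2n_j+1},\qquad
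0\le q_j\le(2n_j+1)\cos^{2n_j}(\pi\eta)\quad\text{on }[\eta,1-\eta].
\end{equation}
Since $\kappa\tau_j\le(1-3\eta)L_j$, the arc $O+t/L_j$ lies in $[\eta,1-\eta]$ for $0\le t\le\kappa\tau_j$. Thus
\begin{equation}\label{qj}
\|q_j(\cdot+t/L_j)\|^2_{L^2(O)}\le
\begin{cases}1&\text{for all }t\ge0,\\ Ke^{-c\Lambda_j}&\text{for }0\le t\le\kappa\tau_j.\end{cases}
\end{equation}
Given a large $\lambda$, choose $j$ with $\Lambda_{j+1}\le\lambda<\Lambda_{j+2}$. Then $\Lambda_{j-1}\ge\kappa\lambda$, so $\tau_j\ge\tau(\kappa\lambda)$ and $\Psi_j\le\Psi_0(\kappa\lambda)$. Take $v^j_0=q_j/\sqrt2$ and all other components equal to zero. Then $\ell(e^{itS}v')=0$, and \eqref{qj} gives \eqref{hidden}.

\smallskip\noindent\emph{Step 4: proof of $(ii)$.}
Inequality \eqref{anyF} implies $|v_0|^2\le K\int_0^\infty w\|Be^{itS}v\|^2dt$ for $v\in H_1$. By the Riesz representation theorem, there are $f\in L^2(w\,dt)$ and $\tilde f\in L^2(w\,dt;Y')$ such that
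\begin{equation}\label{riesz}
v_0=\int_0^\infty\Big[\big(v_0e^{it}+\ell(e^{itS}v')\big)f(t)+\big\langle B'e^{itS}v',\tilde f(t)\big\rangle\Big]w(t)\,dt .
\end{equation}
Since $fw\in L^1(0,\infty)$, the function $\Phi(\xi)=\int_0^\infty e^{it\xi}f(t)w(t)\,dt$ is bounded and holomorphic in the upper half-plane, and continuous up to $\R$. Taking $v=(1,0)$ in \eqref{riesz} gives $\Phi(1)=1$. A nonzero function of this kind satisfies (see \cite[Chapter III]{Ko})
\begin{equation}\label{logint}
\int_\R\frac{\big|\log|\Phi(\xi)|\big|}{1+\xi^2}\,d\xi<\infty .
\end{equation}

Fix $j$, and put $s_j=\sum_{k=1}^{N_j}|\Phi(\xi_{j,k})|^2$ and $m_j=\Psi_jW(\kappa\tau_j)=F_\kappa(\Lambda_{j-1}/\kappa)$. In \eqref{riesz}, take $v^j_k=\overline{\Phi(\xi_{j,k})}\,q_j$ for $1\le k\le N_j$, and all other components equal to zero. The Cauchy--Schwarz inequality and \eqref{qj} give
\[
\frac{s_j}{\Lambda_j\sqrt{N_j}}\int_{\mathbb T}q_j\le Ks_j^{1/2}\big(m_j+e^{-c\Lambda_j}\big)^{1/2}.
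\]
By \eqref{mean}, $s_j/N_j\le K\Lambda_j^4(m_j+e^{-c\Lambda_j})$. By \eqref{Nj}, $|\Phi(\xi)-\Phi(\xi_{j,k})|^2\le Ke^{-\Lambda_j}$ on $[\xi_{j,k-1},\xi_{j,k}]$. Taking $c\le1\le K$, we get
\[
\frac1{|J_j|}\int_{J_j}|\Phi|^2\le K\Lambda_j^4\max\big(m_j,e^{-c\Lambda_j}\big).
\]
Jensen's inequality now gives, with the convention $\log^+(1/0)=\infty$,
\[
\min\Big(\frac{\log^+(1/m_j)}{\Lambda_j},\,c\Big)\le
\frac{\log(K\Lambda_j^4)}{\Lambda_j}+\frac2{\Lambda_j|J_j|}\int_{J_j}\big|\log|\Phi|\big| .
\]
As $|J_j|=\eta\Lambda_j/3$, the right side is summable in $j$ by \eqref{logint}. In particular the minimum is less than $c$ for large $j$. Since $(m_j)$ is non-increasing, all $m_j$ are positive and $\sum_j\Lambda_j^{-1}\log^+(1/m_j)<\infty$. By monotonicity of $F_\kappa$, this means that $F_\kappa\in\Slog$.

Finally, inserting the states of $(i)$ in \eqref{anyF} gives $F(\lambda)\le K(F_\kappa(\lambda)+e^{-c\lambda})$ for large $\lambda$. Monotonicity and $F_\kappa\in\Slog$ imply $\log F_\kappa(\lambda)=o(\lambda)$. Hence $F\le KF_\kappa$ for large $\lambda$, and then on $\R$ by continuity and positivity.
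\end{proof}

Together, the two theorems identify the rates that guarantee observability in a fixed time.

\begin{corollary}\label{cor:fixed}
For $\varepsilon_0,\Psi_0\in\Sigma_d$, the following assertions are equivalent.

$(a)$ For every system satisfying \eqref{R}, there are $T>0$ and $F\in\Sigma_d$ such that $\|z\|_F^2\le\Ob_T(z)$ on $D(A)$.

$(b)$ $\inf\varepsilon_0>0$ and $\int_1^\infty\lambda^{-2}\log\Psi_0(\lambda)\,d\lambda>-\infty$.

\noindent When they hold, one can take any $T>\pi\sqrt{2/\inf\varepsilon_0}$, and $F(\lambda)=c\Psi_0(\kappa\lambda)$ with any $\kappa>1$.
\end{corollary}

\begin{proof}
Assume $(b)$ and let $T>\sup\tau$. Since $\Psi_0$ is non-increasing, we may decrease $\kappa>1$ so that $\kappa\sup\tau<T$. For $w=\mathbf 1_{[0,T]}$ we then have $F_\kappa\asymp\Psi_0(\kappa\,\cdot)$, and Theorem \ref{thm:main}$(ii)$ applies.

Assume that $(b)$ fails, and let $\kappa=1/2$. If $\Psi_0\notin\Slog$, take $w(t)=e^{-t}$. If $\tau$ is unbounded, take $w(t)=e^{-t-r(t)}$, where $r(t)=\sup\{\lambda\ge0:\kappa\tau(\kappa\lambda)\le t\}$ and $\sup\emptyset=0$. This choice gives $W(\kappa\tau(\kappa\lambda))\le e^{-\lambda}$. In both cases $F_\kappa\notin\Slog$, and $\mathbf 1_{[0,T]}\le w/w(T)$ for every $T$. So the system of Theorem \ref{thm:sharp} violates $(a)$.
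\end{proof}

\begin{remark}
Let $\varepsilon_0\asymp\lambda^{-2p}$ and $\Psi_0\asymp\lambda^{-2q}$ at infinity, and let $w(t)=e^{-t^\gamma}$ with $\gamma>0$. By Theorems \ref{thm:main} and \ref{thm:sharp}, every system satisfying \eqref{R} obeys an inequality \eqref{anyF} if and only if $\gamma p<1$.
\end{remark}

\section{Waves in a rectangle observed from a part of the boundary}\label{sec:rect}

Let $\Omega=(0,a\pi)\times(0,b\pi)$, and let $A_0=-\Delta$ on $H=L^2(\Omega)$ with Dirichlet conditions. We observe the normal derivative $\partial_\nu u$ on $\Gamma\subset\partial\Omega$. When $\Gamma$ is a whole side, \cite[Theorem 4.2]{CT} gives a time of order $\lambda^2$ and a constant of order $\lambda^{-2}$. We obtain the time $\lambda$ and the constant $\lambda^{-1}$, for every $\Gamma$.

\begin{theorem}\label{thm:rect}
Let $\Gamma\subset\partial\Omega$ be open and nonempty. There exist $K,c>0$, and $c_\alpha>0$ for each $\alpha>0$, such that for all $z\in D(A)\setminus\{0\}$, with $\lambda=\lambda_{|A|}(z)$,
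\begin{align}
\int_0^T\|\partial_\nu u(t)\|^2_{L^2(\Gamma)}dt&\ge c\,T\lambda^{-2}\|z\|^2,\qquad\forall T\ge K\lambda,\label{rect1}\\
\int_0^\infty\frac{\|\partial_\nu u(t)\|^2_{L^2(\Gamma)}}{(1+t)^{1+\alpha}}\,dt&\ge c_\alpha\big\||A|^{-1-\alpha/2}z\big\|^2 .\label{rect2}
\end{align}
If $\Gamma$ lies in one side, then in \eqref{rect1} the factor $\lambda^{-2}$ cannot be replaced by one of larger order, nor $K\lambda$ by $o(\lambda)$, and in \eqref{rect2} the loss $1+\alpha/2$ cannot be reduced.
\end{theorem}

\begin{proof}
By symmetry we may assume that $\Gamma\supset I\times\{0\}$, where $I=(x_*-2r,x_*+2r)\subset(0,a\pi)$. The eigenfunctions and frequencies are
\[
\phi_{kn}=\frac2{\pi\sqrt{ab}}\sin\frac{kx_1}a\sin\frac{nx_2}b,\qquad
\lambda_{kn}^2=\frac{k^2}{a^2}+\frac{n^2}{b^2},\qquad k,n\ge1 .
\]
Define $B\phi_{kn}=\sin(kx_1/a)|_I$ and $D\phi_{kn}=n(b\lambda_{kn})^{-1}\phi_{kn}$. The Cauchy--Schwarz inequality in $n$ shows that $B\in\mathcal L(H_1,L^2(I))$. The operator $D$ commutes with $S$ and satisfies $(bS)^{-1}\le D\le1$. We let it act on $X$ componentwise. On $I\times\{0\}$, $\partial_\nu u$ is a fixed nonzero multiple of $BSDu$.

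We first prove \eqref{R} for $C_0=BS$. As in \cite{AL}, we start from the Schr\"odinger equation. Tenenbaum and Tucsnak \cite{TT} proved that, with Neumann conditions in a rectangle, it is exactly observable in $L^2(\Omega)$, in any time, from its trace on any nonempty open part of the boundary. In particular, with $T_0=2\pi b^2$, all finite sums satisfy
\begin{equation}\label{TT}
\sum|c_{kn}|^2\le K\int_0^{T_0}\!\!\int_0^r\Big|\sum c_{kn}e^{it\lambda_{kn}^2}\cos\frac{kx}a\Big|^2dx\,dt .
\end{equation}
Let $v=\sum v_{kn}\phi_{kn}$ be a finite sum and $f(t,\cdot)=Be^{itA_0}v$. For $|x'-x_*|<r$, the function $f(t,x'+x)+f(t,x'-x)$ is the sum in \eqref{TT} with $c_{kn}=2v_{kn}\sin(kx'/a)$. We integrate \eqref{TT} in $x'$ and use $\inf_{k\ge1}\int_{x_*-r}^{x_*+r}\sin^2(kx'/a)\,dx'>0$. This gives the first of the inequalities
\[
c\|v\|^2\le\int_0^{T_0}\|Be^{itA_0}v\|^2dt\le K\|v\|^2 .
\]
The second follows from orthogonality on $(0,T_0)\times(0,a\pi)$. Combining both with
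\[
e^{it(A_0-\omega^2)}v=v+i\int_0^te^{is(A_0-\omega^2)}(A_0-\omega^2)v\,ds,
\]
we get
\begin{equation}\label{schro}
\|v\|^2\le K\|Bv\|^2+K\|(A_0-\omega^2)v\|^2 .
\end{equation}
Let $u\in H_2$ and $\varphi=(A_0-\omega^2)u$. Write $u=u^\flat+u^\sharp$, where $u^\flat$ collects the frequencies $\lambda_{kn}\le2|\omega|$. Then $\|A_0u^\sharp\|\le\frac43\|\varphi\|$, so $\|Su^\sharp\|+\|BSu^\sharp\|\le K\|\varphi\|$. Applying \eqref{schro} to $v=Su^\flat$ yields
\[
\|Su\|^2\le K\|BSu\|^2+K(1+\omega^2)\|\varphi\|^2 .
\]
Moreover, $\omega^2\|u\|^2=\|Su\|^2-\langle\varphi,u\rangle\le K\|Su\|^2+\|\varphi\|^2$. Thus $BS$ satisfies \eqref{R} with $\Psi_0=c$ and $\varepsilon_0(\omega)=c/(1+\omega^2)$, so that $\tau(\lambda)\asymp1+|\lambda|$.

Apply Theorem \ref{thm:low} to $Dz$ with $\kappa=2$, $g(\mu)=(4b^2(1+\mu^2))^{-1}$ and $\Lambda=\max(2\lambda,\Lambda_0)$. Since $\lambda\ge\lambda_{11}$, we have $\Lambda\asymp\lambda$. By \eqref{markov},
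\[
\|P_\Lambda Dz\|^2\ge\frac{\|z\|^2}{2b^2\Lambda^2},\qquad\text{while}\qquad
\|Dz-P_\Lambda Dz\|_g^2\le\frac{\|z\|^2}{4b^2\Lambda^2}.
\]
This proves \eqref{rect1}. For $w(t)=(1+t)^{-1-\alpha}$ we have $F_2(\lambda)\asymp(1+|\lambda|)^{-\alpha}$, so Theorem \ref{thm:main}$(ii)$ applied to $Dz$ proves \eqref{rect2}.

Suppose now that $\Gamma\subset[0,a\pi]\times\{0\}$. Fix an integer $p>\alpha/2$ and let $k\to\infty$. For $1\le n\le p+1$ we have $d_n=\lambda_{kn}-\lambda_{k1}=O(1/k)$. Choose a unit vector $(c_n)\in\mathbb C^{p+1}$ with $\sum_nn\lambda_{kn}^{-1}c_nd_n^{\,l}=0$ for $0\le l<p$. The solution $u=\sum_nc_n\lambda_{kn}^{-1}e^{it\lambda_{kn}}\phi_{kn}$ has $\|z\|^2=2$, and all its frequencies are comparable to $k$. By Taylor's formula,
\[
\|\partial_\nu u(t)\|^2_{L^2(\Gamma)}\le Kk^{-2}\min\big(1,(t/k)^{2p}\big).
\]
The left sides of \eqref{rect1} and \eqref{rect2} are therefore at most $KTk^{-2}\min(1,(T/k)^{2p})$ and $Kk^{-2-\alpha}$ respectively. This proves the optimality statements.
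\end{proof}

\begin{remark}
Other resolvent estimates can be used in the same way. Let $U$ be a nonempty open subset of a closed, connected, oriented surface of negative curvature. By \cite{DJN}, for large $\omega$,
\[
\|u\|\le K\|u\|_{L^2(U)}+K\omega^{-1}\log\omega\,\|(\Delta+\omega^2)u\| .
\]
Take $A_0=-\Delta$ on functions of mean zero and $C_0u=u|_U$. Bounded $\omega$ are covered by Remark \ref{rem:qual} and unique continuation. Hence \eqref{R} holds with $\Psi_0=c(1+\omega^2)^{-1}$ and $\varepsilon_0=c\log^{-2}(2+|\omega|)$. For every $\delta>0$, Theorem \ref{thm:main}$(ii)$ gives
\[
\int_0^\infty e^{-\delta t}\|u(t)\|^2_{L^2(U)}dt\ge
c_\delta\big(\|u(0)\|^2_{H^{-K\delta}}+\|\dot u(0)\|^2_{H^{-1-K\delta}}\big),
\]
with $K$ independent of $\delta$.
\end{remark}

\section{Appendix}

We use the convention $\widehat f(\omega)=\int_\R e^{-i\omega t}f(t)\,dt$.

\subsection{Proof of Lemma \ref{lem:filter}}
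Let $y(t)=\mathbf 1_{[0,T+h]}(t)\,Ce^{itA}z$, and let $\nu_j$ be the measure defining $G_j$. The function $t\mapsto\int y(t+s)\,d\nu_j(s)$ equals $Ce^{itA}G_j(A)z$ on $[0,T]$, and its Fourier transform is $G_j\widehat y$. Plancherel's theorem gives the result. \qed

\subsection{Proof of Theorem \ref{thm:low}}
We need two lemmas. The first adapts the cut-off argument of \cite{BZ,M1}. We apply it directly to the second order equation, which keeps $\varepsilon_0$ and $\Psi_0$ separate.

\begin{lemma}\label{lem:basic}
There is an absolute constant $c_0$ with the following property. Assume \eqref{R}, let $h>0$, and let $z\in D(A)$ satisfy $P_{1/h}z=0$. Then, for all $T,\Lambda>0$ and $R\ge\Lambda+1/h$,
\[
T\|P_\Lambda z\|^2\le\frac{\Ob_T(z)}{\Psi_0(R)}+\big(\tau(R)+c_0h\big)\|z\|^2 .
\]
\end{lemma}

\begin{proof}
All implied constants in this proof are absolute. By density we may assume that $z$ is a finite sum of eigenvectors. Let $M=\max(\tau(R)/\pi,h)$. Then $\pi M\le\tau(R)+\pi h$, and $1/\varepsilon_0(\omega)\le M^2/2$ for $|\omega|\le R$. If $T\le\pi M$ there is nothing to prove, so assume $T>\pi M$.

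Let $\vartheta(s)=s(2-s)$ on $[0,1]$ and $\vartheta(s)=1$ for $s\ge1$. Define $\chi$ by $\chi(T-t)=\chi(t)$ and
\[
\chi(t)=\begin{cases}0,&t\le0,\\ \vartheta(t/h)\sin(t/M),&0\le t\le\pi M/2,\\ 1,&\pi M/2\le t\le T/2.\end{cases}
\]
Then $\chi\in H^2(\R)$ and $0\le\chi\le1$. On $[0,h]$ we have $\dot\chi=O(1/M)$ and $\ddot\chi=O(1/(Mh))$. Hence
\begin{equation}\label{chi}
\begin{aligned}
\int\chi^2&=T-\frac{\pi M}2+O(h),&\qquad M^2\int\dot\chi^2&=\frac{\pi M}2+O(h),\\
\int|\ddot\chi|&=O(1/h),&M^2\int\ddot\chi^2&=O(1/h).
\end{aligned}
\end{equation}

Write $u(t)=\sum_ka_k(t)\phi_k$, where only frequencies $\lambda_k>1/h$ occur. The energies $e_k=|\dot a_k|^2+\lambda_k^2|a_k|^2$ are constant, their sum is $\|z\|^2$, and $|a_k|^2\le h^2e_k$. Put
\[
p_k=\frac1{2\pi}\int_{-R}^R(\omega^2+\lambda_k^2)\,|\widehat{\chi a_k}(\omega)|^2d\omega\ge0 .
\]
Apply \eqref{R} to $\widehat{\chi u}(\omega)$ and integrate over $[-R,R]$. Since $(\partial_t^2+A_0)(\chi u)=2\dot\chi\dot u+\ddot\chi u$, Plancherel's theorem gives
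\begin{equation}\label{integrated}
\sum_kp_k\le\frac{\Ob_T(z)}{\Psi_0(R)}+\frac{M^2}2\sum_k\int|2\dot\chi\dot a_k+\ddot\chi a_k|^2dt .
\end{equation}
We have $(|a_k|^2)''=4|\dot a_k|^2-2e_k$. The cross term in the last integral is therefore
\[
\int(\dot\chi^2)'(|a_k|^2)'=-\int\dot\chi^2\big(4|\dot a_k|^2-2e_k\big).
\]
Using \eqref{chi}, we find
\begin{equation}\label{upper}
\frac{M^2}2\int|2\dot\chi\dot a_k+\ddot\chi a_k|^2
=M^2e_k\int\dot\chi^2+\frac{M^2}2\int\ddot\chi^2|a_k|^2
\le\Big(\frac{\pi M}2+O(h)\Big)e_k .
\end{equation}

We now bound $p_k$ from below when $\lambda_k\le\Lambda$. If the integral defining $p_k$ is extended to $\R$, its value is
\[
\int\big(|(\chi a_k)'|^2+\lambda_k^2|\chi a_k|^2\big)
=e_k\int\chi^2-\int\chi\ddot\chi|a_k|^2
=\Big(T-\frac{\pi M}2+O(h)\Big)e_k .
\]
To estimate the part $|\omega|>R$, write $\sqrt2\lambda_ka_k=\alpha_+e^{i\lambda_kt}+\alpha_-e^{-i\lambda_kt}$, so that $|\alpha_+|^2+|\alpha_-|^2=e_k$ and
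\[
|\widehat{\chi a_k}(\omega)|^2\le\lambda_k^{-2}\sum_\pm|\alpha_\pm|^2|\widehat\chi(\omega\mp\lambda_k)|^2 .
\]
If $|\omega|>R$ and $s=\omega\mp\lambda_k$, then $|s|\ge1/h$ and $(\omega^2+\lambda_k^2)/\lambda_k^2\le3+2s^2/\lambda_k^2\le5h^2s^2$. This part is thus at most $5h^2e_k\int\dot\chi^2=O(h)e_k$. So $p_k\ge(T-\pi M/2-O(h))e_k$ for $\lambda_k\le\Lambda$. Inserting this and \eqref{upper} in \eqref{integrated}, and dropping the other $p_k$, we obtain
\[
T\|P_\Lambda z\|^2\le\frac{\Ob_T(z)}{\Psi_0(R)}+(\pi M+O(h))\|z\|^2 .\qedhere
\]
\end{proof}

The second lemma is where the logarithmic integral enters. It rests on the classical infinite product construction, for which see \cite{In,Ko}.

\begin{lemma}\label{lem:lowpass}
Let $g\in\Slog$, $\theta>1$ and $h>0$. For every sufficiently large $\Lambda$ there is an $h$-filter $G$ such that
\[
|G|\le1\text{ on }\R,\qquad|G|\ge\tfrac12\text{ on }[-\Lambda,\Lambda],\qquad
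|G(\mu)|^2\le g(\mu)\text{ for }|\mu|\ge\theta\Lambda .
\]
\end{lemma}

\begin{proof}
Let $d=(\theta-1)/(2\theta)$ and $\tilde g(s)=g(s/d)^{1/4}/(1+|s|)$, so that $\tilde g\in\Slog$. The integers $n_j=\lceil\log^+(1/\tilde g(2^{j+1}))\rceil$ satisfy $\sum_jn_j2^{-j}<\infty$. Choose $j_0$ with $e\sum_{j\ge j_0}n_j2^{-j}\le h/4$, and set
\[
\varphi(s)=\prod_{j\ge j_0}\Big(\frac{\sin(e2^{-j}s)}{e2^{-j}s}\Big)^{n_j}.
\]
This is the Fourier transform of an infinite convolution of uniform probability measures, which is supported in $[-h/4,h/4]$. For $j\ge j_0$ and $2^j\le|s|\le2^{j+1}$ we have $|\varphi(s)|\le e^{-n_j}\le\tilde g(s)$. So $p=\varphi^2/\int\varphi^2$ is an even probability density, and it is the Fourier transform of a finite measure on $[-h/2,h/2]$.

With $\Lambda'=(1+\theta)\Lambda/2$, the function
\[
G(\mu)=e^{ih\mu/2}\int_{-\Lambda'}^{\Lambda'}p(\mu-s)\,ds
\]
is an $h$-filter bounded by $1$. Let $\Lambda$ be large. If $|\mu|\le\Lambda$, then $|G(\mu)|\ge\int_{|s|\le\Lambda'-\Lambda}p\ge1/2$. If $|\mu|\ge\theta\Lambda$, then $|\mu|-\Lambda'\ge d|\mu|$, and
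\[
|G(\mu)|\le\int_{d|\mu|}^\infty p\le\frac{K g(\mu)^{1/2}}{d|\mu|}\le g(\mu)^{1/2}.\qedhere
\]
\end{proof}

We turn to the theorem. Set
\[
\theta=\sqrt\kappa,\qquad\delta=\frac12\Big(1-\frac1\kappa\Big),\qquad
h=\frac{\delta\tau(0)}{c_0+2},\qquad P_*=P_{1/h},\qquad g_1(\mu)=\frac{g(\mu)}{1+\mu^2}.
\]
Let $\Lambda$ be large, so that in particular $\Lambda\ge1/h$ and $\kappa\Lambda\ge\theta\Lambda+1/h$. For $T\ge\kappa\tau(\kappa\Lambda)$ we have
\begin{equation}\label{slack}
T-2h-\tau(\kappa\Lambda)-c_0h\ge\delta T .
\end{equation}
We shall prove that $\|P_\Lambda z\|^2\le K\mathcal R$, where
\[
\mathcal R=\frac{\Ob_T(z)}{T\Psi_0(\kappa\Lambda)}+\|(I-P_\Lambda)z\|^2_{g_1}.
\]
This implies \eqref{low}, because $Kg_1(\mu)\le g(\mu)$ for $|\mu|>\Lambda$ as soon as $\Lambda^2\ge K$.

\smallskip\noindent\emph{Frequencies between $1/h$ and $\Lambda$.}
We remove the lowest modes by the averaging device of Haraux \cite{Ha}. Let $\sigma_1,\dots,\sigma_N$ be the distinct eigenvalues of $A$ in $[-1/h,1/h]$, and put
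\[
\Pi(\mu)=\prod_{l=1}^N\frac12\Big(1-\frac Nh\int_0^{h/N}e^{is(\mu-\sigma_l)}ds\Big),
\]
with $\Pi=1$ if $N=0$. This is an $h$-filter bounded by $1$. Its real zeros are exactly the $\sigma_l$, and it tends to $2^{-N}$ at infinity. Hence $|\Pi|\ge c$ on the remaining eigenvalues of $A$.

Let $G$ be given by Lemma \ref{lem:lowpass} for $g_1,\theta,h$, and let $z'=\Pi(A)G(A)z$. Then $P_*z'=0$, and $\Ob_{T-2h}(z')\le\Ob_T(z)$ by Lemma \ref{lem:filter}. Apply Lemma \ref{lem:basic} to $z'$ with time $T-2h$, frequency $\theta\Lambda$ and $R=\kappa\Lambda$. In view of \eqref{slack},
\[
\delta T\|P_{\theta\Lambda}z'\|^2\le\frac{\Ob_T(z)}{\Psi_0(\kappa\Lambda)}+T\|(I-P_{\theta\Lambda})z'\|^2\le T\mathcal R .
\]
The lower bounds on $|\Pi|$ and $|G|$ now give
\begin{equation}\label{middle}
\|(P_\Lambda-P_*)z\|^2\le K\mathcal R .
\end{equation}

\smallskip\noindent\emph{Frequencies below $1/h$.}
By \eqref{R}, $C$ is injective on each eigenspace of $A$. Since distinct exponentials are linearly independent, $\Ob_h^{1/2}$ is a norm on the finite-dimensional space $P_*X$. Apply Lemma \ref{lem:lowpass} to $g_1/(1+\mu^2)$ at one fixed large frequency. This gives an $h$-filter $G_*$, independent of $\Lambda$, with $|G_*|\le1$ and $\mu^2|G_*|^2\le Kg_1$ on $\R$, and $|G_*|\ge1/2$ on $[-1/h,1/h]$. Write $P_*z=z-(I-P_*)z$, and use Lemma \ref{lem:filter} and the bound $\|C\,\cdot\|\le\|C_0\|\,\|A\,\cdot\|$. We get
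\[
\|P_*z\|^2\le K\,\Ob_h(G_*(A)P_*z)\le K\,\Ob_{2h}(z)+K\|(I-P_*)z\|^2_{g_1}.
\]
By \eqref{slack}, $T\ge2h$. Applying the last inequality to $e^{2ihlA}z$ for the integers $0\le l<\lfloor T/(2h)\rfloor$ and averaging, we obtain
\[
\|P_*z\|^2\le\frac KT\,\Ob_T(z)+K\|(P_\Lambda-P_*)z\|^2+K\|(I-P_\Lambda)z\|^2_{g_1}\le K\mathcal R .
\]
The last step uses \eqref{middle} and $\Psi_0(\kappa\Lambda)\le\Psi_0(0)$. Adding \eqref{middle} completes the proof. \qed

\end{document}
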